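\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\texttt{TP-UCB-FR-G}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}

\title{A Short Proof of the Regret Bound for Multi-Armed Bandits\\
with Generalized Temporally-Partitioned Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit problem with temporally-partitioned rewards, each pull is paid out in installments over several rounds. Van den Broek et al.\ proposed the algorithm \alg\ for this problem and bounded its regret under the \emph{$\beta$-spread property}. We give a simpler proof of their bound. An optimistic algorithm keeps pulling an arm only while that arm has earned almost the optimal mean per pull, whereas in expectation every arm earns exactly its own mean per pull. Comparing these two statements bounds the regret, with no concentration inequality for the suboptimal arms, no sample-size threshold and no quadratic to solve. The resulting bound is also stronger: the square root in the original statement can be deleted, which at least halves the leading term.
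\end{abstract}

\section{Introduction}
In a multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $K$ arms and tries to earn as much as the best arm would have paid \citep{Bubeck2012}. The classical model reveals each reward at once, and the delayed-feedback model reveals it some rounds later \citep{Joulani2013}. In the MAB with Temporally-Partitioned Rewards (TP-MAB) of \citet{Romano2022}, the reward is revealed piece by piece. A recommended online course, for instance, produces feedback one lecture at a time.

\citet{Romano2022} cut the payout period into groups of rounds and put the same cap on the reward of every group. \Citet{Broek2023} let the caps follow an arbitrary distribution, a condition they call $\beta$-spread. Their main theorem (Theorem~2 of their article) is a logarithmic upper bound on the regret of the algorithm \alg. Its proof works out how many pulls are needed to estimate each suboptimal arm accurately. In this article, we show that the accuracy of these estimates never has to be examined.

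\subsubsection*{Our Contributions}
\begin{enumerate}
\item We give a short, self-contained proof of the regret upper bound of \citet{Broek2023}, for the same algorithm and the same setting. Each suboptimal arm is handled by taking the expectation of one pathwise inequality.
\item The proof yields a bound that is smaller than the original one on every instance with a suboptimal arm.
\item The proof shows that the $\beta$-spread property is needed for one optimal arm only.
\end{enumerate}

\section{Background and Related Work}
The proofs known to us of the bound in question \citep{Broek2022,Broek2023} adapt the analysis of UCB1 by \citet{Auer2002}. The case of equal caps is due to \citet{Romano2022}. Shorter arrangements of the UCB analysis are given by \citet{Bubeck2012} and \citet[Chapters 7 and 8]{Lattimore2020}, and \citet{Krishnamurthy2025} gives a brief unified version. These all apply a tail bound to each suboptimal arm and compute a number of pulls beyond which its confidence radius is small. \citet{CesaBianchi2018} study UCB with a bonus inflated by a term of order $1/n$ after $n$ pulls, which is also the shape of the bonus considered here.

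Our argument combines several earlier ideas. Setting aside the rounds in which the optimal arm is underestimated is standard \citep{Garivier2011}, and we count these rounds with the same two estimates that \citet{Broek2023} use for the optimal arm. The closest precedent for our main step is the regret balancing analysis of \citet[Theorem 2.1]{Abbasi2020}. They bound the realized regret of each base learner at its last play, assuming a guarantee for the best learner only. They use a different selection rule and obtain high-probability bounds of order at least $\sqrt{T}$. We turn an inequality of this kind into a logarithmic bound by means of the identity of \citet{Wald1944} and a self-bounding step, familiar from \citet{Zimmert2021}. We have not found this combination in the literature.

Without delays, sharp asymptotics for the number of pulls under UCB are already known \citep{Khamaru2024,Han2024}. The optimal constant that we record in Appendix~\ref{App:Constant} is therefore the expected one.

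\section{Problem Formulation}
There are $K$ arms and $T$ rounds. In round $t$ the learner pulls an arm $i_t$. A pull of arm $i$ generates nonnegative partial rewards $X^i_{t,1},\dots,X^i_{t,\tau_{\max}}$, and $X^i_{t,j}$ is observed at the end of round $t+j-1$. Their sum $R^i_t\in[0,\bar R^i]$ is the cumulative reward of the pull. By the \emph{past} of this pull we mean the choices $i_1,\dots,i_t$ together with all partial rewards, observed or not, of the earlier pulls. Given the past, $R^i_t$ has mean $\mu_i$. This covers the usual model in which different pulls have independent rewards.

Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $N_i(t)$ be the number of pulls of arm $i$ in rounds $1,\dots,t$.

\begin{definition}[Regret]
An algorithm $\mathfrak A$ has regret $\regret_T(\mathfrak A)=\sum_{i:\mu_i<\mu^*}\Delta_i\,\EX[N_i(T)]$.
\end{definition}

Let $\tau_{\max}=\alpha\phi$ with positive integers $\alpha$ and $\phi$. The partial rewards of a pull form $\alpha$ consecutive \emph{$z$-groups}, with totals
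\[
Z^i_{t,k}=\sum_{j=(k-1)\phi+1}^{k\phi}X^i_{t,j},\qquad k=1,\dots,\alpha .
\]

\begin{definition}[$\beta$-spread]\label{def:BetaSpread}
Let $B$ be a probability mass function on $\{1,\dots,\alpha\}$. The reward of arm $i$ is $\beta$-spread according to $B$ if, for each pull of $i$, the totals $Z^i_{t,1},\dots,Z^i_{t,\alpha}$ are independent given the past and satisfy $0\le Z^i_{t,k}\le B(k)\bar R^i$.
\end{definition}

For uniform $B$ this is the $\alpha$-smoothness of \citet{Romano2022}. \Citet{Broek2023} state the independence of the $z$-groups when they define $\alpha$-smoothness and leave it implicit for $\beta$-spread. Their proof uses it, and their bound fails without it (Appendix~\ref{App:Independence}).

\section{Algorithm and Regret Upper Bound}
We recall the algorithm, state our bound and compare it with the original one.

\subsection{The Algorithm \alg}
The distribution $B$ enters through two numbers per arm,
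\[
b_i=\phi\bar R^i\sum_{k=1}^{\alpha}kB(k),
\qquad
\sigma_i=\bar R^i\sqrt{\sum_{k=1}^{\alpha}B(k)^2}.
\]
Let $O_i(t)$ be the sum of the partial rewards of arm $i$ observed by the end of round $t$. The estimate of \citet{Broek2023} counts unobserved rewards as zero, so it equals $O_i(t)/N_i(t)$. Adding their confidence term gives the index
\begin{equation}\label{eq:index}
u^i_t=\frac{O_i(t)+b_i+\sigma_i\sqrt{2N_i(t)\ln t}}{N_i(t)} .
\end{equation}

\begin{algorithm}[ht]
\caption{\alg\ \citep{Broek2023}}
\begin{algorithmic}[1]
\STATE Pull each arm once, in rounds $1,\dots,K$.
\FOR{$t=K,\dots,T-1$}
\STATE In round $t+1$, pull any arm $i$ that maximizes $u^i_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Upper Bound of \alg}
\begin{theorem}\label{Thm:UpperBound}
Suppose that the rewards are $\beta$-spread according to $B$ and that \alg\ is run with this $B$. Then, for every $T\ge2$,
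\[
\regret_T(\alg)\le\sum_{i:\mu_i<\mu^*}\left(\frac{4\sigma_i^2\ln T}{\Delta_i}+2b_i+3\Delta_i\right).
\]
\end{theorem}

The proof applies Definition~\ref{def:BetaSpread} to a single optimal arm. Of any other arm $i$ it requires only nonnegative partial rewards whose sum has conditional mean $\mu_i\le\bar R^i$. The $z$-groups of such an arm may be dependent, and even unbounded.

\subsubsection*{Comparison with the Upper Bound given by \citet{Broek2023}}
In our notation, Theorem~2 of \citet{Broek2023} states that
\begin{equation}\label{eq:original}
\regret_T(\alg)\le\sum_{i:\mu_i<\mu^*}\left[\frac{4\sigma_i^2\ln T}{\Delta_i}\left(1+\sqrt{1+\frac{\Delta_ib_i}{\sigma_i^2\ln T}}\right)+2b_i+\Big(1+\frac{\pi^2}{3}\Big)\Delta_i\right].
\end{equation}
Theorem~\ref{Thm:UpperBound} is this inequality with the square root deleted and $1+\pi^2/3$ lowered to $3$. It therefore implies \eqref{eq:original} term by term. For uniform $B$ it also implies Theorem~3 of \citet{Romano2022}.

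The original proof of \eqref{eq:original} has six parts:
\begin{enumerate}
\item a bound on the reward that is still unobserved;
\item a lower-tail estimate for the optimal arm;
\item an upper-tail estimate for each suboptimal arm;
\item a triple sum over the round and the sample sizes of two arms;
\item a split of each term of that sum into three cases;
\item the solution of a quadratic inequality, giving a sample size that excludes the third case.
\end{enumerate}
We keep the first two parts and prove them again. The other four are replaced by inequality \eqref{eq:key} below. After its expectation is taken, only a few lines of arithmetic remain.

\subsubsection*{Proof Sketch of Theorem~\ref{Thm:UpperBound}}
Let $F$ count the rounds in which the index of a fixed optimal arm is below $\mu^*$. Hoeffding's inequality gives $\EX[F]\le1/4$. Suppose that a suboptimal arm $i$ is pulled $N$ times and generates total reward $S$. At its last pull outside those $F$ rounds its index is at least $\mu^*$, which gives
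\begin{equation}\label{eq:key}
(N-1-F)\,\mu^*\le S+b_i+\sigma_i\sqrt{2N\ln T}.
\end{equation}
Since $\EX[N\mu^*-S]=\Delta_i\EX[N]$, the expectation of \eqref{eq:key} bounds the regret due to arm $i$. Appendix~\ref{App:Proof} contains the full proof.

\section{Concluding Remarks and Future Work}
We have derived a strengthened form of the regret bound for \alg\ from two facts: the optimal arm is rarely underestimated, and every arm earns its mean in expectation. The delays and the $\beta$-spread property matter only for the first fact.

Two questions remain.
\begin{enumerate}
\item Inequality \eqref{eq:key} relies on the index being affine in the observed reward. Is there an equally short argument for indices based on the Kullback--Leibler divergence?
\item \Citet{Broek2023} also state a regret lower bound, which plays no part in their upper bound. It does not hold for every $B$ (Appendix~\ref{App:Lower}). What is the correct dependence on $B$?
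\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{Thm:UpperBound}}\label{App:Proof}
Fix an optimal arm, denoted $*$, and a suboptimal arm $i$. If no arm is suboptimal there is nothing to prove, so we may assume $K\ge2$ and $\mu^*>0$.

\subsection*{Preliminaries}
The proof uses one outside result \citep[see][Lemma A.7, for this form]{CesaBianchi2006}.

\begin{fact}[\citealp{Hoeffding1963}]\label{fact:Hoeffding}
Let $\xi_1,\dots,\xi_m$ be adapted to a filtration $(\mathcal G_\ell)$, with $0\le\xi_\ell\le a_\ell$ for constants $a_\ell$ that are not all zero. For every $y\ge0$,
\[
\PR\Big(\sum_{\ell}\big(\xi_\ell-\EX[\xi_\ell\mid\mathcal G_{\ell-1}]\big)\le-y\Big)\le\exp\Big(-2y^2\Big/\sum_\ell a_\ell^2\Big).
\]
\end{fact}

Let $W_s$ be the total reward, observed or not, of the first $s$ pulls of arm $*$. To define it for all $s$, let arm $*$ be pulled in every round after $T$. Reveal the $s\alpha$ groups of these pulls in order, each pull being preceded by its past. Their conditional means add up to $s\mu^*$ and their squared caps add up to $s\sigma_*^2$. Hence, for fixed $s$ and $t$,
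\begin{equation}\label{eq:tail}
\PR\big(W_s+\sigma_*\sqrt{2s\ln t}\le s\mu^*\big)\le t^{-4}.
\end{equation}

\subsection*{Step 1: Bad rounds are rare}
For $K\le t<T$, call round $t+1$ \emph{bad} if $u^*_t<\mu^*$ and \emph{good} otherwise. Let $F$ be the number of bad rounds.

At the end of round $t$, only pulls from the last $k\phi$ rounds can have an unfinished $k$-th group. The unobserved reward of arm $*$ is thus at most $\sum_k k\phi\,B(k)\bar R^*=b_*$, that is,
\begin{equation}\label{eq:backlog}
O_*(t)+b_*\ge W_{N_*(t)} .
\end{equation}
So if round $t+1$ is bad, the event in \eqref{eq:tail} occurs for some $s\in\{1,\dots,t\}$, namely $s=N_*(t)$. A union bound gives
\[
\EX[F]\le\sum_{t\ge2}t^{-3}\le\frac18+\int_2^\infty x^{-3}\,dx=\frac14 .
\]

\subsection*{Step 2: The pathwise inequality}
Let $N=N_i(T)$, and let $S$ be the total reward, observed or not, of these $N$ pulls. We prove \eqref{eq:key}.

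If arm $i$ is never pulled in a good round, then $N\le1+F$ and \eqref{eq:key} is trivial. Otherwise, let $t+1$ be the last good round in which it is pulled. Its later pulls fall in bad rounds, so $N-1-F\le N_i(t)$. Also $u^i_t\ge u^*_t\ge\mu^*$. Since rewards are nonnegative, $O_i(t)\le S$, and \eqref{eq:index} gives
\[
(N-1-F)\,\mu^*\le N_i(t)\,u^i_t\le S+b_i+\sigma_i\sqrt{2N\ln T}.
\]

\subsection*{Final Step}
Each pull of arm $i$ has mean $\mu_i$ given its past. Summing over the rounds gives $\EX[S]=\mu_i\EX[N]$. Put $A=\sigma_i^2\ln T/\Delta_i$. By the AM--GM inequality, $\sigma_i\sqrt{2N\ln T}\le\Delta_iN/6+3A$. Taking expectations in \eqref{eq:key} therefore yields
\begin{equation}\label{eq:mean}
\tfrac56\,\Delta_i\EX[N]\le3A+b_i+\tfrac54\,\mu^* .
\end{equation}

It remains to bound $\mu^*=\mu_i+\Delta_i$. Since $b_i\ge(2-B(1))\bar R^i$ and $\sigma_i\ge B(1)\bar R^i$, we have $2\mu_i\le b_i+\sigma_i$. Since $T\ge2$, AM--GM gives $\sigma_i\le\sigma_i\sqrt{2\ln T}\le\Delta_i+A/2$. Thus $2\mu^*\le b_i+3\Delta_i+A/2$, and \eqref{eq:mean} implies
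\[
\Delta_i\EX[N]\le\tfrac{18}{5}A+\tfrac65b_i+\tfrac34\big(b_i+3\Delta_i+\tfrac12A\big)\le4A+2b_i+3\Delta_i .
\]
Summing over the suboptimal arms proves the theorem. \qed

\section{Additional Remarks}
Nothing in this appendix is needed for Theorem~\ref{Thm:UpperBound}.

\subsection{The leading constant}\label{App:Constant}
In the Final Step one may instead use $\sigma_i\sqrt{2N\ln T}\le\varepsilon\Delta_iN+A/(2\varepsilon)$ with any $\varepsilon\in(0,1)$. The choice $\varepsilon=1/2$ gives
\[
\regret_T(\alg)\le\sum_{i:\mu_i<\mu^*}\left(\frac{2\sigma_i^2\ln T}{\Delta_i}+2b_i+\frac52\mu^*\right).
\]
The coefficient of $\sigma_i^2\ln T/\Delta_i$ is now $2$, whereas in \eqref{eq:original} it is at least $8$.

For this algorithm, $2$ cannot be improved for any $B$. Take two arms with deterministic rewards $Z^j_{t,k}=B(k)\mu_j$, where $\mu_1>\mu_2>0$, and break ties deterministically. By Theorem~\ref{Thm:UpperBound}, $N_2(T)=O(\ln T)$. If $t+1$ is the last round in which arm 1 is pulled, then $N_1(t)=T-O(\ln T)$. The argument for \eqref{eq:backlog} applies to arm 2 as well, so
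\[
\mu_2+\sigma_2\sqrt{2\ln t/N_2(t)}\le u^2_t\le u^1_t\le\mu_1+o(1).
\]
Hence $\Delta_2N_2(T)\ge(2-o(1))\,\sigma_2^2\ln T/\Delta_2$.

\subsection{Independence of the groups}\label{App:Independence}
The caps in Definition~\ref{def:BetaSpread} alone do not imply \eqref{eq:original}. Take $K=2$, $\phi=1$, $\alpha=32$, $B$ uniform and $\bar R^1=\bar R^2=1$. At each pull of arm 1, one fair coin decides whether all groups pay $0$ or all pay $1/32$. Every group of arm 2 pays $1/128$. Then $\mu_1=1/2$ and $\mu_2=1/4$, and the argument for \eqref{eq:backlog} shows that $u^2_t\ge1/4$ always.

Let $s=\lceil1.1\ln T\rceil$. With probability $2^{-s}$, the first $s$ coins all give zero. In that event, whenever $N_1(t)=s$,
\[
u^1_t\le\frac{33}{2s}+\sqrt{\frac{\ln T}{16s}}<\frac14
\]
for large $T$, so arm 1 is pulled at most $s$ times. The regret is therefore at least $2^{-s}(T-s)/4$, which exceeds $T^{1/5}$ for large $T$.

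\subsection{The lower bound}\label{App:Lower}
Take $\alpha=\tau_{\max}=2$, $B=(0,1)$ and $\bar R^i=1$. With i.i.d.\ rewards, this is an ordinary $[0,1]$-valued bandit whose feedback is delayed by one round. Put $C=\sum_{i:\mu_i<\mu^*}\Delta_i/\mathrm{KL}(\mu_i,\mu^*)$, where $\mathrm{KL}$ is the Bernoulli Kullback--Leibler divergence. For these parameters, Theorem~1 of \citet{Broek2023} asserts that every uniformly efficient policy has $\liminf_T\regret_T/\ln T\ge\frac43C$.

Without delay, KL-UCB satisfies $\limsup_T\regret_T/\ln T\le C$ for all i.i.d.\ rewards in $[0,1]$ \citep[Theorem 1]{Garivier2011}. The queueing reduction of \citet[Theorem 6]{Joulani2013} adapts any algorithm to a delay of one round at an additional regret of at most $\sum_i\Delta_i$. The resulting policy is uniformly efficient, and it violates the asserted bound on two Bernoulli arms with means $1/2$ and $1/4$.

\end{document}
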